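\documentclass[pra,aps,onecolumn,letterpaper,tightenlines,nofootinbib,11pt]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb,mathtools,hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\bigo}[1]{\mathcal{O}\!\left(#1\right)}
\newcommand{\sym}{\Pi_{\mathrm{sym}}}
\newcommand{\eye}{\mathbb{I}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\begin{document}
\title{Principal eigenstate classical shadows by majority vote}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
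Grier, Pashayan and Schaeffer bounded the number of copies of a mixed state needed to learn a classical shadow of an eigenstate with eigenvalue above $1/2$. We give a short, self-contained proof of their theorem. Our protocol is a quantum form of the Boyer--Moore majority vote: each new copy either joins a symmetric register or is discarded together with one qudit of that register. In the eigenbasis of the state this is a classical urn process, which we control with a single expectation. The argument needs no representation theory and no estimate of the eigenvalue. It covers the three regimes of the theorem at once, with the pure-state sample complexity in each.
\end{abstract}

\maketitle

\section{Introduction}

A majority can be found without counting. If two votes disagree, both may be thrown away, and the majority survives. Boyer and Moore~\cite{BM91} turned this into a one-pass algorithm: keep a pile of equal votes, add each new vote that agrees with the pile, and cancel each one that does not against a member of the pile.

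We apply this idea to classical shadows~\cite{HKP20}, where copies of a state are measured first and observables are chosen afterwards. When the copies are noisy, the object of interest is often their dominant eigenvector. Grier, Pashayan and Schaeffer~\cite{GPS24} formalized the problem as follows.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Principal eigenstate classical shadows}, with parameters $B$ and $0<\epsilon\le1$.

\smallskip
\emph{Learning.} Measure copies of $\rho=(1-\eta)\phi+\eta\sigma$ and keep a classical record. Here $\phi=\proj{\phi}$, the state $\sigma$ is orthogonal to $\phi$, and the deviation $\eta<1/2$ is unknown.

\smallskip
\emph{Estimation.} From the record and a Hermitian $O$ with $\|O\|_\infty\le1$ and $\Tr(O^2)\le B$, estimate $\Tr(O\phi)$ to within $\epsilon$.
\end{minipage}}
\end{center}

Each copy of $\rho$ is a vote for a random eigenvector, and $\eta<1/2$ says that $\ket\phi$ has the majority. The votes are written in an unknown basis, so we cannot read them. We can still cancel them, because an antisymmetric pair of qudits disagrees in every basis.

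\subsection{Main result}

Let $s^*:=\sqrt B/\epsilon+1/\epsilon^2$, which is the sample complexity for pure states~\cite{GPS22}. Let $\gamma$ be the gap between the two largest eigenvalues of $\rho$. We prove Theorem~1 of~\cite{GPS24} in the following stronger form.

\begin{theorem}\label{thm:main}
There is a protocol, given only $B$ and $\epsilon$, that solves the task with probability at least $9/10$ for each observable and uses $\bigo{s^*\gamma^{-2}\log^2(2/\gamma)}$ copies in expectation. In particular, for $\gamma$ bounded below, its sample complexity is
\begin{equation}\label{eq:regimes}
\begin{cases}
\bigo{s^*} & \text{if }\eta\le1/s^*,\\
\bigo{(B\eta+1)/\epsilon^2} & \text{if }1/s^*\le\eta\le\sqrt\epsilon,\\
\bigo{B\eta/\epsilon^2+\eta/\epsilon^{5/2}} & \text{if }\sqrt\epsilon\le\eta<1/2.
\end{cases}
\end{equation}
Estimating $M$ observables with total failure probability $p$ costs a further factor $\bigo{\log(2M/p)}$.
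\end{theorem}

The bounds~\eqref{eq:regimes} are those of~\cite{GPS24}, where the dependence on the gap is not displayed. Some dependence is unavoidable: for the qubit states $(\eye\pm\gamma Z)/2$, with $O=Z$ and $\epsilon<1$, the task is to tell apart two coins of bias $\pm\gamma$, which takes $\Omega(\gamma^{-2})$ samples. Since $\gamma\ge1-2\eta$, our constants are absolute for every $\sigma$ when, say, $\eta\le0.49$. They are also absolute for all $\eta<1/2$ when $\rho$ is a depolarized state of dimension at least $3$, because then $\gamma\ge1/4$.

All of the work is in the next statement.

\begin{theorem}\label{thm:vote}
Let $\delta:=1-2\eta$. For each $n\ge1$ there is a measurement on $n$ copies, independent of $\rho$, that returns an integer $m\ge0$ and a Hermitian matrix $\hat\phi$ such that, for every $O$ as above,
\[
\E\Big[m^2\big(\Tr(O\hat\phi)-\Tr(O\phi)\big)^2\Big]\le B+17n,
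\qquad
\Pr\Big[m<\frac{\delta n}{2}\Big]\le\frac{4}{\delta^2n}.
\]
\end{theorem}

By Markov's inequality, the error exceeds $\epsilon$ with probability at most
\begin{equation}\label{eq:oneshot}
\frac{4}{\delta^2n}+\frac{4(B+17n)}{\delta^2n^2\epsilon^2}.
\end{equation}
So for $\eta\le0.49$, one run with $n=\bigo{s^*}$ solves the task. Section~\ref{sec:compound} handles $\eta$ arbitrarily close to $1/2$.

The main technical result of~\cite{GPS24}, its Theorem~2, gives the mean and variance of a joint measurement applied directly to $\rho^{\otimes n}$. We do not need it, but it follows quickly from one of our lemmas, and we prove it in Appendix~\ref{app:joint}.

\subsection{Technical challenges}

The pure-state measurement works only on the symmetric subspace, and $\rho^{\otimes n}$ has little weight there once $n\gg1/\eta$. For this reason the protocol of~\cite{GPS24} measures short blocks. Short blocks are biased, so for large $\eta$ the copies are first purified recursively. Finally, $\eta$ must be estimated in order to balance purification, block length and averaging.

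We avoid blocks by making a failed symmetry test cost only two qudits. The register then grows linearly, and it remains to show that few of its qudits are wrong. If $K$ of its $m$ qudits are wrong, then $m$ grows at relative rate at most about $\delta/m$ per step, while $K$ decays at relative rate at least about $\delta/m$. These rates cancel in the product $mK$, and $mK$ is the quantity that appears in the error of the final measurement.

\subsection{Related Work}

The final measurement and estimator are those of~\cite{GPS22,GPS24}. Conditioning on the number of occurrences of each eigenvector is also taken from~\cite{GPS24}. The third regime there relies on the recursive purifier of~\cite{CFL25} for depolarized states, which was later extended to all states in~\cite{GLL25}.

The closest recent results are on purity amplification with many outputs, by Scharnhorst, Spilecki and Wright~\cite{SSW26} and by Li, Theil, Harrow and Chuang~\cite{LTHC26}. By~\cite[Theorem~1.1]{SSW26}, $\bigo{k+k\eta/\gamma^2}$ copies yield $\ket\phi^{\otimes k}$ with fidelity $0.99$. Composing this with~\cite{GPS22} already gives $\bigo{s^*}$ copies at any known constant gap, so we do not claim that rate as new. Our contribution is the proof, which we compare with that route in Section~\ref{sec:comparison}.

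For qubits, separating singlets from a symmetric register is the purification method of Cirac, Ekert and Macchiavello~\cite{CEM99}. It is closely related to the quantum majority vote of~\cite{BLM22}, and it can be done one qubit at a time~\cite{BCH06} or by random swap tests~\cite{BHPM25}. Our vote reduces to this method in dimension two. For qudits, Refs.~\cite{BJPM26,BBC26} grow \emph{antisymmetric} registers one qudit at a time, and \eqref{eq:coset} below is the symmetric version of the standard identity in~\cite[Lemma~1]{BBC26}. We are not aware of earlier work that cancels only pairs in higher dimension and analyzes the result as an urn.

Our variance calculation uses the classical relation between Dirichlet and gamma variables. Physically, this is the realization of the symmetric measurement by heterodyne detection~\cite[Theorem~16]{YOPG26}.

\subsection{Open Problems}

Misra and Gries~\cite{MG82} find frequent items that lack a majority by cancelling larger sets of distinct items. Does discarding larger antisymmetric sets give an equally short analysis when the top eigenvalue is below $1/2$? We also do not know how much quantum memory is needed to reach $\bigo{s^*}$ copies at constant $\eta$.

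\section{Preliminaries}

Write $\rho=\sum_{i=1}^d\lambda_i\proj{i}$ with $\lambda_1\ge\dots\ge\lambda_d$. Thus $\ket1=\ket\phi$, $\lambda_1=1-\eta$ and $\sum_{i\ge2}\lambda_i=\eta$. This basis is used only in the analysis. Let $O_{ij}=\bra iO\ket j$. For a permutation $\pi$ of $m$ qudits, $W_\pi$ denotes the corresponding unitary, and $\sym^{(m)}=\frac1{m!}\sum_\pi W_\pi$ projects onto the symmetric subspace.

\begin{defn}[type states]
For a vector $\ve=(e_1,\dots,e_d)$ of nonnegative integers, put
\[
m:=e_1+\dots+e_d,\qquad K:=e_2+\dots+e_d.
\]
The \emph{type state} $\ket\ve$ is the normalized uniform superposition of the strings of length $m$ in which each letter $i$ occurs $e_i$ times.
\end{defn}

The type states of size $m$ are an orthonormal basis of the symmetric subspace. Let $\vu_j$ be the $j$th unit vector. A fraction $e_j/m$ of the strings of type $\ve$ end in $j$, so for $m\ge1$,
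\begin{equation}\label{eq:peel}
\ket\ve=\sum_j\sqrt{e_j/m}\;\ket{\ve-\vu_j}\ket j.
\end{equation}

\begin{defn}[symmetric joint measurement]
The measurement $\mathcal M_m$ has elements $\binom{m+d-1}{m}\proj\psi^{\otimes m}\,\mathrm d\psi$, where $\mathrm d\psi$ is the uniform probability measure on unit vectors, and a failure element $\eye-\sym^{(m)}$. Outcome $\psi$ gives the estimator
\[
\hat\phi:=\frac{(d+m)\proj\psi-\eye}{m}.
\]
\end{defn}

It is standard that these elements sum to the identity~\cite{Har13}.\footnote{For a standard complex Gaussian vector $g$ we have $\bra\ve g^{\otimes m}\rangle=\sqrt{m!}\prod_i g_i^{e_i}/\sqrt{e_i!}$. These random variables are orthogonal, each with second moment $m!$. Hence $\int\proj\psi^{\otimes m}\mathrm d\psi$ is a multiple of $\sym^{(m)}$, and the trace fixes the multiple.}

\section{Proof of main theorem}

This section proves Theorem~\ref{thm:vote}. The protocol keeps a register in the symmetric subspace. The register starts empty and receives the copies one at a time.

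\begin{defn}[voting step]
Append a fresh copy of $\rho$ to the register of $m$ qudits. If $m=0$, keep it. Otherwise let $W$ swap the last two qudits, and perform the measurement with Kraus operators
\[
P:=\sym^{(m+1)},\qquad A:=\sqrt{\frac{m}{2(m+1)}}\,(\eye-W).
\]
On outcome $P$, keep all $m+1$ qudits. On outcome $A$, discard the last two.
\end{defn}

After $n$ steps we report the size $m$ of the register, measure it with $\mathcal M_m$, and output $\hat\phi$. If $m=0$ we output $\hat\phi=0$.

\begin{lemma}\label{lem:step}
The voting step is a valid measurement on a symmetric register and one further qudit. If these are in the state $\ket\ve\ket i$, the new register is the mixture of
\[
\ket{\ve+\vu_i}\ \text{ with probability }\frac{e_i+1}{m+1},
\qquad
\ket{\ve-\vu_j}\ \text{ with probability }\frac{e_j}{m+1}\quad(j\ne i).
\]
\end{lemma}

\begin{proof}
The case $m=0$ is clear. Let $\ket v$ be a unit vector that is symmetric in its first $m\ge1$ qudits. Grouping permutations by the image of $m+1$ gives
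\begin{equation}\label{eq:coset}
P\ket v=\frac1{m+1}\Big(\eye+\sum_{a=1}^mW_{(a\;m+1)}\Big)\ket v.
\end{equation}
By symmetry, each of these transpositions has the same expectation $w=\bra vW\ket v$. Therefore $\|P\ket v\|^2+\|A\ket v\|^2=\frac{1+mw}{m+1}+\frac{m(1-w)}{m+1}=1$, and the measurement is valid. By~\eqref{eq:peel},
\[
A\ket\ve\ket i=\sum_{j\ne i}\sqrt{\frac{e_j}{m+1}}\;\ket{\ve-\vu_j}\otimes\frac{\ket j\ket i-\ket i\ket j}{\sqrt2}.
\]
The pair states are orthonormal, so discarding them leaves the stated mixture. The remaining probability $(e_i+1)/(m+1)$ belongs to $P\ket\ve\ket i$, which is a multiple of $\ket{\ve+\vu_i}$.
\end{proof}

A fresh copy is $\ket i$ with probability $\lambda_i$. By linearity, the register may therefore be treated as a random type state $\ket\ve$, where $\ve$ follows the Markov chain of Lemma~\ref{lem:step} driven by independent letters $i$. We now show that the register becomes large while $K$ stays small.

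\begin{lemma}\label{lem:urn}
After $n$ steps, $\Pr[m<\delta n/2]\le4/(\delta^2n)$ and $\E[mK]\le5n/2$.
\end{lemma}

\begin{proof}
The lead $e_1-K$ rises by one when the new letter is $1$, and otherwise falls by at most one. So $m\ge e_1-K\ge S$, where $S$ is a sum of $n$ independent signs, each of mean $\delta$. Chebyshev's inequality gives the first claim.

For the second, condition on the current $\ve$ and write $\Delta$ for the change in one step. By Lemma~\ref{lem:step},
\[
(m+1)\E[\Delta e_i]=\lambda_i(e_i+1)-(1-\lambda_i)e_i=\lambda_i+(2\lambda_i-1)e_i.
\]
Here $2\lambda_1-1=\delta$, and $2\lambda_i-1\le-\delta$ for $i\ge2$. Summing over all $i$, and then over $i\ge2$, gives
\[
(m+1)\E[\Delta m]\le1+\delta m,\qquad (m+1)\E[\Delta K]\le\eta-\delta K.
\]
Since $\Delta(mK)=K\Delta m+m\Delta K+\Delta m\,\Delta K$ and $\Delta m\,\Delta K\le1$, we obtain
\[
\E[\Delta(mK)]\le\frac{K(1+\delta m)+m(\eta-\delta K)}{m+1}+1=\frac{K+\eta m}{m+1}+1\le\frac52.
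\]
Now sum over the $n$ steps, starting from $mK=0$.
\end{proof}

It remains to measure a type state.

\begin{lemma}\label{lem:measure}
Let $m\ge1$ and $\|O\|_\infty\le1$. Measure $\ket\ve$ with $\mathcal M_m$ and put $X:=m\Tr(O\hat\phi)$. Then
\[
\E[X]=\sum_ie_iO_{ii},\qquad \E\big[(X-mO_{11})^2\big]\le\Tr(O^2)+2m+6mK.
\]
\end{lemma}

\begin{proof}
The outcome $\psi$ has density proportional to $\prod_i|\psi_i|^{2e_i}$. Let $z\in\mathbb C^d$ have density proportional to $\prod_i|z_i|^{2e_i}\exp(-|z_i|^2)$. Its coordinates are independent and rotation invariant, and $|z_i|^2$ is a gamma variable with mean and variance $e_i+1$. In polar coordinates the density of $z$ factors, so $z/\|z\|$ is distributed as $\psi$ and is independent of $\|z\|$. Take $\psi=z/\|z\|$. Since $\E\|z\|^2=d+m$,
\[
X=\E\big[z^\dagger Oz\bigm|\psi\big]-\Tr(O).
\]
This gives the mean, and it shows that $\Var[X]\le\Var[z^\dagger Oz]$. By independence and rotation invariance, the $d^2$ complex variables $\bar z_iz_j$ are uncorrelated. Hence
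\begin{align*}
\Var[z^\dagger Oz]&=\sum_iO_{ii}^2(e_i+1)+\sum_{i\ne j}|O_{ij}|^2(e_i+1)(e_j+1)\\
&\le\Tr(O^2)+2m+\sum_{i\ne j}e_ie_j,
\end{align*}
where we used $\sum_j|O_{ij}|^2\le1$ for each $i$. The last sum is at most $m^2-e_1^2\le2mK$. Finally, $|\E[X]-mO_{11}|\le2K$, so the squared bias is at most $4mK$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vote}]
Average Lemma~\ref{lem:measure} over the final type. Using $m\le n$ and Lemma~\ref{lem:urn}, the expectation in the theorem is at most $B+2n+6\E[mK]\le B+17n$. The bound on $m$ is in Lemma~\ref{lem:urn}.
\end{proof}

\section{The compound estimation procedure}\label{sec:compound}

Two standard devices extend~\eqref{eq:oneshot} to $\eta$ arbitrarily close to $1/2$. One swap test replaces $\delta$ by the gap, and repeated runs of increasing length remove the need to know either.

\subsection{Choice of parameters}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
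\emph{One swap test.} Projecting $\rho\otimes\rho$ with $(\eye+W)/2$ succeeds with probability $(1+\Tr\rho^2)/2\ge1/2$ and leaves the first qudit in the state $\rho'=(\rho+\rho^2)/(1+\Tr\rho^2)$, as in~\cite{CFL25,GLL25}. Thus each independent copy of $\rho'$ costs at most four copies of $\rho$ in expectation. The state $\rho'$ has principal eigenstate $\phi$. Since $\sum_{i\ge2}\lambda_i^2\le\eta\lambda_2\le\lambda_1\lambda_2$, its deviation $\eta'$ satisfies
\[
\delta':=1-2\eta'=\frac{\lambda_1-\eta+\lambda_1^2-\sum_{i\ge2}\lambda_i^2}{1+\Tr\rho^2}\ge\frac{\lambda_1\gamma}{2}\ge\frac\gamma4.
\]

\emph{Stopping.} Let $N=\lceil s^*\rceil$, so that $B$ and $N$ are both at most $N^2\epsilon^2$. In round $r=1,2,\dots$, apply Theorem~\ref{thm:vote} to $n_r=4^rN$ fresh copies of $\rho'$. If $m\ge20r2^rN$, stop and record $\hat\phi$. This rule does not involve $O$. The estimate for $O$ is $\Tr(O\hat\phi)$. By Markov's inequality and a union bound, the probability of stopping with error above $\epsilon$ is at most
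\[
\sum_{r\ge1}\frac{B+17n_r}{(20r2^rN)^2\epsilon^2}\le\sum_{r\ge1}\frac{18}{400r^2}<\frac1{10}.
\]
Let $r_0$ be the first $r$ with $\delta'2^r\ge40r$, so that $2^{r_0}=\bigo{\gamma^{-1}\log(2/\gamma)}$. In every round $r\ge r_0$ the threshold is at most $\delta'n_r/2$, so the round fails to stop with probability at most $4/(\delta'^2n_r)\le1/400$. The cost only quadruples from round to round. The expected total is therefore $\bigo{n_{r_0}}=\bigo{s^*\gamma^{-2}\log^2(2/\gamma)}$.

\emph{The three regimes.} It suffices to check that each expression in~\eqref{eq:regimes} is at least $s^*/2$ in its range. Put $a=\sqrt B/\epsilon$ and $b=1/\epsilon^2$. If $\eta\ge1/s^*$, then
\[
\frac{B\eta+1}{\epsilon^2}\ge\frac{a^2}{a+b}+b\ge\frac{a+b}{2}=\frac{s^*}{2}.
\]
If $\eta\ge\sqrt\epsilon$, then $\eta\ge1/s^*$ and $\eta/\epsilon^{5/2}\ge1/\epsilon^2$, so the same bound applies.

\emph{Many observables.} Make $\bigo{\log(2M/p)}$ independent records and answer with the median estimate. By Hoeffding's inequality, each of the $M$ answers is wrong with probability at most $p/M$.
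\end{proof}

If a lower bound $\gamma$ on the gap is known, the rounds are unnecessary. Applying~\eqref{eq:oneshot} to $\rho'$ shows that $\mathcal O\big(\sqrt B/(\gamma\epsilon)+1/(\gamma\epsilon)^2\big)$ copies suffice.

\subsection{Comparison to alternative approaches}\label{sec:comparison}

The proof in~\cite{GPS24} computes moments through Chiribella's theorem, counts permutations to evaluate partial traces, and compares the distribution of types with a product of geometric distributions. It then adds an external purification theorem, an estimator for $\eta$, and an optimization over three parameters. None of these is used above. The optimality statement in~\cite{GPS24} concerns that three-parameter family of protocols, to which the vote does not belong.

The route through~\cite{SSW26} is quick to state, but its purification theorem rests on Schur--Weyl duality, explicit dual Clebsch--Gordan coefficients, the RSK correspondence, and estimates for random Young diagrams. It also needs the variance bound of~\cite{GPS22}. Here Lemmas~\ref{lem:step} and~\ref{lem:urn} replace the purification theorem, and Lemma~\ref{lem:measure} replaces the variance bound. The saving comes from the hypothesis $\lambda_1>1/2$, which is part of the task but is not assumed in~\cite{SSW26}.

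\begin{thebibliography}{99}
\bibitem{BM91} R.~S. Boyer and J~S. Moore, MJRTY---a fast majority vote algorithm, in \emph{Automated Reasoning: Essays in Honor of Woody Bledsoe} (Kluwer, 1991), pp.~105--117.
\bibitem{HKP20} H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{GPS24} D. Grier, H. Pashayan, and L. Schaeffer, Principal eigenstate classical shadows, arXiv:2405.13939.
\bibitem{GPS22} D. Grier, H. Pashayan, and L. Schaeffer, Sample-optimal classical shadows for pure states, Quantum \textbf{8}, 1373 (2024).
\bibitem{CFL25} A.~M. Childs, H. Fu, D. Leung, Z. Li, M. Ozols, and V. Vyas, Streaming quantum state purification, Quantum \textbf{9}, 1603 (2025).
\bibitem{GLL25} D. Grier, D. Leung, Z. Li, H. Pashayan, and L. Schaeffer, Streaming quantum state purification for general mixed states, arXiv:2503.22644.
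\bibitem{SSW26} T. Scharnhorst, J. Spilecki, and J. Wright, Nonasymptotic bounds for quantum purity amplification, arXiv:2605.27262.
\bibitem{LTHC26} Z. Li, E. Theil, A.~W. Harrow, and I. Chuang, Quantum purity amplification for arbitrary eigenstates and multiple outputs, arXiv:2605.21570.
\bibitem{CEM99} J.~I. Cirac, A.~K. Ekert, and C. Macchiavello, Optimal purification of single qubits, Phys. Rev. Lett. \textbf{82}, 4344 (1999).
\bibitem{BLM22} H. Buhrman, N. Linden, L. Man\v{c}inska, A. Montanaro, and M. Ozols, Quantum majority vote, arXiv:2211.11729.
\bibitem{BCH06} D. Bacon, I.~L. Chuang, and A.~W. Harrow, Efficient quantum circuits for Schur and Clebsch--Gordan transforms, Phys. Rev. Lett. \textbf{97}, 170502 (2006).
\bibitem{BHPM25} S. Brahmachari, A. Hulse, H.~D. Pfister, and I. Marvian, Optimal qubit purification and unitary Schur sampling via random SWAP tests, arXiv:2508.05046.
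\bibitem{BJPM26} S. Brahmachari, D. Jakab, H.~D. Pfister, and I. Marvian, Unitary Schur sampling of qudits via random SWAP tests: Hunt for antisymmetry, arXiv:2610.02103.
\bibitem{BBC26} A. Bene Watts, J. Bostanci, M.~C. Caro, D. Grier, S. Liu, and G. Mahajan, Anti-symmetrization is cheap and useful, arXiv:2610.06737.
\bibitem{YOPG26} S. Yoshida, K. Okigami, P.~M. Posta, and D. Grinko, Optimal learning of covariant quantum states and channels, arXiv:2609.39280.
\bibitem{MG82} J. Misra and D. Gries, Finding repeated elements, Sci. Comput. Program. \textbf{2}, 143 (1982).
\bibitem{Har13} A.~W. Harrow, The church of the symmetric subspace, arXiv:1308.6595.
\end{thebibliography}

\appendix

\section{The symmetric joint measurement without voting}\label{app:joint}

Lemma~\ref{lem:measure} also yields Theorem~2 of~\cite{GPS24}, with explicit constants.

\begin{theorem}\label{thm:joint}
The measurement $\mathcal M_n$ succeeds on $\rho^{\otimes n}$ with probability at least $(1-\eta)^{n-1}$. Given success, for $\|O\|_\infty\le1$,
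\begin{gather*}
\left|\E[\Tr(O\hat\phi)]-\Tr(O\phi)-\frac{\eta\Tr(O(\sigma-\phi))}{n(1-\eta)}\right|\le\frac{4\eta^2}{\gamma n},\\
\Var[\Tr(O\hat\phi)]\le\frac{\Tr(O^2)}{n^2}+\frac2n+6\min\Big\{1,\frac{\eta}{\gamma n}\Big\}=\frac{\Tr(O^2)}{n^2}+\bigo{\eta^2+\frac1n}.
\end{gather*}
\end{theorem}

\begin{proof}
Each type state of size $n$ is an eigenvector of $\rho^{\otimes n}$ with eigenvalue $\lambda^{\ve}:=\prod_i\lambda_i^{e_i}$. Let $h_t$ be the sum of $\lambda^\ve$ over types of size $t$. The success probability is $h_n$, and given success we are measuring $\ket\ve$ with probability $\lambda^\ve/h_n$. Comparing monomials gives
\[
\lambda_1h_t\le h_{t+1}\le(\lambda_1+\dots+\lambda_d)h_t=h_t.
\]
As $h_1=1$, it follows that $h_n\ge\lambda_1^{n-1}$.

Fix $i\ge2$. For $1\le k\le n$ we have $\Pr[e_i\ge k]=\lambda_i^kh_{n-k}/h_n$. This is at most $(\lambda_i/\lambda_1)^k$, and for $k=1$ it is at least $\lambda_i$. Summing over $k$,
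\begin{equation}\label{eq:occupation}
\lambda_i\le\E[e_i]\le\frac{\lambda_i}{\lambda_1-\lambda_i}.
\end{equation}
This interval contains $\lambda_i/\lambda_1$ and has length $\lambda_i(\eta+\lambda_i)/(\lambda_1-\lambda_i)\le2\eta\lambda_i/\gamma$. By Lemma~\ref{lem:measure},
\[
\E[\Tr(O\hat\phi)]=O_{11}+\frac1n\sum_{i\ge2}\E[e_i]\,(O_{ii}-O_{11}).
\]
Replacing each $\E[e_i]$ by $\lambda_i/\lambda_1$ turns the sum into $\frac{\eta}{1-\eta}\Tr(O(\sigma-\phi))$ and changes it by at most $4\eta^2/\gamma$. This proves the claim about the mean.

By~\eqref{eq:occupation}, $\E[K]\le\min\{n,\eta/\gamma\}$. The variance is at most the mean squared distance from $O_{11}$, so Lemma~\ref{lem:measure} gives the stated bound. The minimum in that bound is at most $1/n$ if $\eta\le1/3$, and at most $9\eta^2$ otherwise.
\end{proof}

\end{document}
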